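# Computational Limits of Near-Purity Screening in Softmax Mixtures with an Unknown Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bing, Bunea, Wegkamp and Wu screen a softmax mixture on $p$ random features in $\mathbb R^L$ for near-purity without knowing the feature distribution. Their error bound requires $p\ge e^{c\sqrt L}$, their estimator takes time exponential in $L$, and their remedy for both costs is justified for elliptical features. We study how far these costs can be reduced without ellipticity.

Under their regularity conditions, with a bounded sub-Gaussian constant, polynomial score bounds and at most $p$ fixed atoms, we show that polynomially many features and observations suffice. With $L^{O(\log L/\log\log L)}$ features, screening can be done in time $L^{O(\log L/\log\log L)}$.

Our main results are lower bounds. A statistical query algorithm needs $\exp(L^{1-o(1)})$ queries when its inverse tolerance and the mean count per category are $L^{o(\log L/\log\log L)}$. If noisy $k$-sparse parities on $n$ bits require time $n^{\Omega(k)}$, then an arbitrary algorithm needs time or data of size $L^{\Omega(\log L/\log\log L)}$. This second bound applies when the number of observations is at most a small multiple of $p$, and for any number of observations when the guarantee is uniform over the mixing weights. The hard mixtures have well-separated atoms, and either almost all of their mass is on one atom or no atom has appreciable mass.

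## 1 Introduction

A **softmax mixture** describes choices among $p$ categories with observed features $X_1,\dots,X_p\in\mathbb R^L$, drawn i.i.d. from a distribution $\mu$. An atom $\theta$ in the unit ball $\mathcal B$ assigns to category $j$ the probability
$$
A_\theta(X_j)=\frac{\exp(X_j^\top\theta)}{\sum_{l=1}^p\exp(X_l^\top\theta)} .
$$
A mixing measure $G=\sum_{i=1}^K\alpha_i\delta_{\theta_i}$ gives the probability vector $\pi=\sum_i\alpha_iA_{\theta_i}$. The data are the features and $N$ independent draws from $\pi$, with empirical frequencies $\widehat\pi$. Neither $\mu$ nor $K$ is known.

**Definition 1.** The measure $G$ is **$\varepsilon$-pure** if $\max_i\alpha_i\ge1-\varepsilon$, and **$\varepsilon$-diffuse** if $\max_i\alpha_i\le\varepsilon$. It is **separated** if $1\le\|\theta_i-\theta_l\|^2\le2$ for all $i\ne l$.

Bing, Bunea, Wegkamp and Wu (2026), henceforth BBWW, screen for $\varepsilon$-purity by estimating the trace of the latent covariance,
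$$
S(G)=\int\|\theta\|^2dG-\Big\|\int\theta\,dG\Big\|^2=\frac12\sum_{i,l}\alpha_i\alpha_l\|\theta_i-\theta_l\|^2 .\tag{1.1}
$$
When $\mu$ is known, $S(G)$ can be estimated from sample averages of its score functions, using identities of Bing, Bunea, Niles-Weed and Wegkamp (2024). The estimator $\mathrm{TLC}^2$ of BBWW removes the need to know $\mu$, at two costs. Its error bound contains a term $\exp(c\sqrt L)/p$, and its linear programs have exponentially many constraints in $L$.

BBWW reduce both costs by first estimating the span of the atoms. They justify this step for elliptical $\mu$, and they use a heuristic on their non-elliptical data. We show that the first cost can be removed in general. The second cannot be made polynomial, either in the statistical query model or under a standard hardness hypothesis.

### 1.1 Main contributions and related work

Write
$$
Q_c:=L^{\,c\log L/\log\log L}.
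$$
The table summarizes the results for a class $\mathcal M_L$ of feature distributions, defined in Section 2.1, whose regularity constants are within a factor two of those of $\mathcal N(0,I_L)$. In the table, $N=L^6$, $K\le L$, and $\kappa>0$ is any small constant.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Scores of $\mu$ given, $p=L^8$ | polynomial time | |
| $\mu$ unknown, $p=L^8$ | time $e^{O(L\log L)}$ (Theorem 1) | $\exp(L^{1-\kappa})$ statistical queries of inverse polynomial tolerance (Theorem 3) |
| $\mu$ unknown, best $p\ge L^8$ | time $Q_C$ (Theorem 2) | time $Q_c$ under the sparse parity hypothesis (Corollary 5) |

**Estimation in high dimensions.** Section 2 gives two variants of $\mathrm{TLC}^2$. The first removes the term $\exp(c\sqrt L)/p$ without ellipticity or subspace estimation. The second replaces the net over $\mathcal B$ by moment constraints and runs in time polynomial in $p$. Such constraints are familiar from balancing weights and Riesz representer estimation (Zubizarreta, 2015; Chernozhukov, Newey and Singh, 2022).

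**Computational lower bounds.** Section 3 gives an unconditional lower bound in the statistical query model (Kearns, 1998; Feldman et al., 2017), and a reduction from noisy sparse parity that applies to general algorithms. The statistical query bound also covers estimation of the span of the atoms. In that model, ellipticity therefore cannot be dropped from the subspace-assisted approach. We know of no earlier computational lower bound for near-purity screening.

The closest earlier results concern neural networks, since $\pi$ is a one-hidden-layer network with exponential activation. For Gaussian inputs, the lower bounds of Diakonikolas et al. (2020) and Li, Zadik and Zampetakis (2024) use output coefficients of both signs. Those of Daniely and Vardi (2021) and Chen et al. (2022) use additional layers. Neither device is available in a mixture, and screening with Gaussian features is easy. The difficulty has to come from $\mu$.

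**Construction of hard mixtures.** Section 4 generates a feature vector block by block. Each block is slightly tilted so as to cancel the accumulated contribution of the earlier blocks to $\pi$. The result is that $p\pi_j$ reproduces a prescribed random number to super-polynomial accuracy, whether the mixture is near-pure or diffuse.

The recursion is a noisy version of the beta-encoder of Daubechies et al. (2006). A single block is concealed by the hidden-direction method of Diakonikolas, Kane and Stewart (2017), or by a sparse parity. The blocks are then combined by a hybrid argument (Goldwasser and Micali, 1984).

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $\Delta$ for the Laplacian, and $\gamma_n$ for the standard Gaussian law on $\mathbb R^n$ or its density. Also, $\nu(u)=\int u\,d\nu$, and $\mu_p$ is the empirical law of the features. In the proofs, the constants $c,C>0$ may change between occurrences. Running times count real arithmetic, elementary functions, and uniform or Gaussian draws at unit cost.

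## 2 Estimating the trace of the latent covariance in high dimensions

### 2.1 Preliminaries

**Assumption 1.** There are $K\le p$ distinct atoms. They lie in $\mathcal B$ and do not depend on the features.

**Assumption 2.** The law $\mu$ has a strictly positive density $f\in C^2(\mathbb R^L)$, and $f,\nabla f,\nabla^2f$ decay faster than every exponential. Moreover, $\mathbb EX=0$, and for all $u,x\in\mathbb R^L$,
$$
\mathbb Ee^{u^\top X}\le e^{\sigma_x^2\|u\|^2/2},\qquad
\max\{\|\nabla f(x)\|,|\Delta f(x)|\}\le D(1+\|x\|)^mf(x),
$$
where $D\ge1$.

Assumption 2 combines Assumptions 2 and 3 of BBWW. Let $\mathcal M_L$ be the class of laws satisfying it with $\sigma_x^2=2$, $m=2$ and $D=2L$. The standard Gaussian satisfies it with $\sigma_x^2=1$, $m=2$ and $D=L$. In this section, constants depend only on $\sigma_x$ and $m$.

For $1\le\ell\le L$, put
$$
q_0(\theta)=\|\theta\|^2,\quad b_0=\Delta f/f,\qquad q_\ell(\theta)=\theta^{(\ell)},\quad b_\ell=-\partial_\ell f/f,
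$$
where $\theta^{(\ell)}$ is the $\ell$-th coordinate. Integration by parts gives
$$
\mathbb E[b_\ell(X)u(X)]=\mathbb E[(q_\ell(\nabla)u)(X)],\qquad0\le\ell\le L,\tag{2.1}
$$
whenever $u$ is a polynomial or $u(x)=e^{x^\top\theta}$.

Like $\mathrm{TLC}^2$, our estimators compute vectors $\beta_0,\dots,\beta_L\in\mathbb R^p$ from the features. They return
$$
\widehat S=\beta_0^\top\widehat\pi-\big\|\Pi_{\mathcal B}(\beta_1^\top\widehat\pi,\dots,\beta_L^\top\widehat\pi)\big\|^2,\tag{2.2}
$$
where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$. Set $B=C_0D(L+\log p)^{m/2}$ for a sufficiently large $C_0$.

### 2.2 Polynomially many support points suffice

The factor $\exp(c\sqrt L)$ comes from parameters $\theta$ that point towards an observed feature. A fixed atom is unlikely to do so, and the corresponding constraints can be discarded. Let $\mathcal N\subset\mathcal B$ be a $(1/p)$-net with at most $(3p)^L$ points, and let
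$$
\mathcal N'=\{\theta\in\mathcal N:\max_jX_j^\top\theta\le\tfrac12\log p\}.
$$
For a sufficiently large $C_1$, choose any $\beta_\ell$ such that
$$
\|\beta_\ell\|_\infty\le B,\qquad
\max_{\theta\in\mathcal N'}|\beta_\ell^\top A_\theta-q_\ell(\theta)|\le C_1B\frac{L\log p}{\sqrt p}.\tag{2.3}
$$

**Theorem 1.** *Grant Assumptions 1 and 2, and let $p\ge CL$. With probability at least $1-C/p$ over the features, the vectors $(b_\ell(X_j))_{j\le p}$ satisfy (2.3), and any solutions of (2.3) give, for all weight vectors $\alpha$,*
$$
\mathbb E_\pi|\widehat S-S(G)|\le CB\sqrt L\Big(\frac1{\sqrt N}+\frac{L\log p}{\sqrt p}\Big).
$$

The proof is in Appendix A.1. On $\mathcal M_L$, the bound tends to zero for $N=L^6$ and $p=L^8$. Solving (2.3) then takes time $e^{O(L\log L)}$. If the scores $b_\ell(X_j)$ are given, no program needs to be solved.

### 2.3 An estimator with running time polynomial in $p$

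Let $k=\lfloor\log p/(8\log L)\rfloor$. For a multi-index $\mathbf d$, let $u_{\mathbf d}(x)=x^{\mathbf d}/\mathbf d!$. Choose any $\beta_\ell$ such that
$$
\|\beta_\ell\|_\infty\le B,\qquad
\sum_{|\mathbf d|\le k}\Big|\frac1p\sum_{j=1}^p\big\{\beta_{\ell j}u_{\mathbf d}(X_j)-(q_\ell(\nabla)u_{\mathbf d})(X_j)\big\}\Big|\le Bp^{-1/8}.\tag{2.4}
$$
There are at most $(L+1)^k\le p^{1/4}$ multi-indices, so this is a linear program of size polynomial in $p$. It is enough to satisfy it up to a constant factor.

**Theorem 2.** *Grant Assumptions 1 and 2, and let $L\ge2$ and $p\ge L^{16}$. With probability at least $1-Cp^{-1/8}$ over the features, (2.4) is feasible for every $\ell$, and any solutions give, for all weight vectors $\alpha$,*
$$
\mathbb E_\pi|\widehat S-S(G)|\le CB\sqrt L\,\big\{N^{-1/2}+p^{-1/8}+(C/k)^{k/2}\big\}.
$$

The proof is in Appendix A.2. On $\mathcal M_L$, this bound tends to zero for $N=L^6$ and $p=\lceil Q_{60}\rceil$.

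## 3 Computational lower bounds for near-purity screening

### 3.1 Statistical query algorithms

Define
$$
F_{\mu,G}(x)=\int\frac{e^{x^\top\theta}}{\mathbb E_\mu e^{X^\top\theta}}\,dG(\theta).
$$
As $p\to\infty$ and $N/p\to\lambda$, the feature and the count of one category have the limit law
$$
X\sim\mu,\qquad N_X\mid X\sim\mathrm{Poisson}(\lambda F_{\mu,G}(X)).
$$
A **statistical query algorithm** adaptively chooses measurable functions $\phi$ with values in $[-1,1]$. For each, an oracle returns $\mathbb E\phi(X,N_X)$ up to an arbitrary error of size at most $\tau$, called the tolerance. The algorithm may be randomized and may compute without limit between queries. This is the usual model for moment, spectral and gradient methods, with $\tau\approx p^{-1/2}$ representing an average over $p$ categories.

**Theorem 3.** *For every $\kappa\in(0,1/3]$ there is $c>0$ such that the following holds as $L\to\infty$. Consider a statistical query algorithm with $\lambda\le Q_c$ and $\tau\ge1/Q_c$ that makes at most $\exp(L^{1-\kappa})$ queries. For each task below there are $\mu\in\mathcal M_L$, a separated $G$ with at most $L^\kappa$ atoms, and an oracle of tolerance $\tau$ for which it fails as described.*

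1. *Screening: $G$ is either $L^{-c}$-pure or $L^{-c}$-diffuse, and is misclassified with probability at least $1/2-o(1)$.*
2. *Estimation: $|\widehat S-S(G)|\ge1/3$ with probability at least $1/2-o(1)$.*
3. *Estimation of a subspace of dimension at most $L^{1-\kappa}$: the atoms of positive weight are unit vectors, and with probability $1-o(1)$ all their projections onto the subspace have norm $o(1)$.*

The proof is in Appendix C.1.

### 3.2 General algorithms

**Definition 2.** A screening rule is **$(\varepsilon,K_0)$-valid** if it has the following property for every $\mu\in\mathcal M_L$ and every separated $G$ with at most $K_0$ atoms. With probability at least $0.9$, it accepts if $G$ is $\varepsilon$-pure and rejects if $G$ is $\varepsilon$-diffuse. The rule is **uniformly $(\varepsilon,K_0)$-valid** if this remains true when the atoms are fixed and the weights are a function of the features that is always $\varepsilon$-pure or always $\varepsilon$-diffuse.

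Uniformity over the weights is natural for ensembles, where one feature set serves many weight vectors. The analysis of BBWW provides it, because their high-probability event for the features does not involve the weights.

Theorems 1 and 2 provide it too. For separated $G$, (1.1) gives $S(G)\le1/5$ if $G$ is $0.1$-pure and $S(G)\ge9/20$ if $G$ is $0.1$-diffuse. By Markov's inequality, the rule that accepts when $\widehat S\le1/3$ is eventually uniformly $(0.1,L)$-valid whenever either error bound tends to zero.

In the **noisy sparse parity** problem $\mathrm{SP}(n,k)$, one may draw independent pairs $(V,s)$, where $V$ is uniform on $\{\pm1\}^n$ and $s\in\{\pm1\}$. The task is to decide, with error probability at most $1/3$, between
$$
\mathbb E[s\mid V]=0\qquad\text{and}\qquad\mathbb E[s\mid V]=\tfrac12\prod_{l\in I}V_l\ \text{ for some unknown }I\text{ with }|I|=k .
$$

**Theorem 4.** *For every $\kappa\in(0,1/3]$ there is $c>0$ such that, for every large $L$, the following holds with some integer $n\in[\sqrt L,L]$. Let $p,N\le Q_c$. Suppose a screening rule runs in time $T$ and satisfies one of these conditions:*

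- *(a) it is uniformly $(L^{-c},L^\kappa)$-valid;*
- *(b) it is $(L^{-c},L^\kappa)$-valid, and $N\le cp$;*
- *(c) it is $(L^{-c},L^\kappa)$-valid except that it need only accept exactly pure mixtures, and $N\le c\sqrt p$.*

*Then, for every $2\le k\le c\log L/\log\log L$, the problem $\mathrm{SP}(n,k)$ can be solved in expected time $L^{O(1)}(T+p+N)$.*

The proof is in Appendix C.2. Case (c) concerns the classical problem of testing homogeneity.

Learning juntas and DNF formulas under the uniform distribution reduces to learning noisy sparse parities (Feldman et al., 2009). The fastest algorithms for $\mathrm{SP}(n,k)$ known to us, such as that of Valiant (2015), take time $n^{\Theta(k)}$ for $k\le\log n$. The **sparse parity hypothesis** is the unproved assertion that this order is optimal: for some $c_0>0$, every algorithm needs expected time at least $n^{c_0k}$ for all large $n$ and all $2\le k\le\log n$.

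**Corollary 5.** *Assume the sparse parity hypothesis, and let $N=L^6$. There are $0<c<C$ such that, for all large $L$:*

1. *if $L^8\le p\le Q_c$, then $(0.1,L)$-valid rules exist, but none runs in time $Q_c$;*
2. *if $p=\lceil Q_{60}\rceil$, then a uniformly $(0.1,L)$-valid rule runs in time $Q_C$.*

*Moreover, the least value of $T+p+N$ over all $p$, $N$ and uniformly $(0.1,L)$-valid rules is $L^{\Theta(\log L/\log\log L)}$.*

*Proof.* The existence claims follow from Theorems 1 and 2. For the lower bounds, apply cases (b) and (a) of Theorem 4 with the largest permitted $k$. Either $\max(p,N)$ exceeds the limit in that theorem, or $T+p+N\ge L^{c_0k/2-O(1)}$. ∎

**Remark 1 (Scope).** The constants in the upper and lower exponents do not match. The number of atoms in our examples is an arbitrarily small power of $L$, so the lower bounds say nothing about bounded $K$. For fixed weights and $N>cp$, we prove only the statistical query bound.

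## 4 Construction of the hard mixtures

Fix $\kappa\in(0,1/3]$ and take $L$ large. Set
$$
\Lambda=\lfloor L^{\kappa/10}\rfloor,\quad M=\Lambda^6,\quad J=\Lambda^7,\quad n=\lfloor L/J\rfloor,\quad\rho=1+\frac1M,\quad\omega=e^{-(\log\Lambda)^2/5}.
$$
Note that $Q_C\,\omega\to0$ for every fixed $C$. A feature vector will consist of $J$ blocks of dimension $n$, padded with independent standard Gaussian coordinates.

**Definition 3.** A pair $(h,v)$, with $h\in C^2(\mathbb R^n)$ and $v$ a unit vector, is **admissible** if $|h|\le1$, $\|\nabla h\|\le\Lambda$ and $\|\nabla^2h\|_*\le\Lambda$ everywhere, and if, for $Z\sim\gamma_n$,
$$
\mathbb Eh(Z)=0,\qquad\mathbb E[h(Z)Z]=0,\qquad\mathbb E[h(Z)e^{v^\top Z-1/2}]\ge1/\Lambda .
$$

Thus tilting the Gaussian density by $h$ moves the mean of $e^{v^\top Z}$. Appendix C gives two families of admissible pairs whose tilts are hard to detect.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
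$$
\psi(a)=\tfrac12\tanh a,\qquad r(t)=e^{t-1/2}\chi(t-\log\Lambda)-1 .
$$
Then $|r|,|r'|,|r''|\le C\Lambda$, and $r(t)=e^{t-1/2}-1$ for $t\le\log\Lambda$.

**The features.** Take admissible pairs $(h_i,v_i)$ for $1\le i\le J$, and take $\eta\in\{1/\Lambda,1\}$. Draw $\xi$ from the logistic density $f_0(t)=e^t/(1+e^t)^2$, and set $a_0=\xi/\eta$. For $i=1,\dots,J$, let
$$
Z_i\mid\text{past}\ \sim\ \gamma_n(z)\{1+\psi(a_{i-1})h_i(z)\},\qquad a_i=\rho\,\{a_{i-1}-r(v_i^\top Z_i)\}.\tag{4.1}
$$
Let $X$ be the padded vector $(Z_1,\dots,Z_J)$, and let $\mu$ be its law.

The state $a_i$ is the rescaled part of $a_0$ that the first $i$ blocks have not accounted for. The tilt pushes it towards zero, while the factor $\rho$ magnifies it. If it stays bounded, the unscaled remainder decays geometrically.

**The mixing measure.** Let $\theta_0=0$, and let $\theta_i$ equal $v_i$ in block $i$ and zero elsewhere. These $J+1\le L^\kappa$ atoms are separated, and $\theta_1,\dots,\theta_J$ are orthonormal. With $W=\sum_{i=1}^J\rho^{1-i}\in[M,M+1]$, define
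$$
w_0=1-\eta,\quad w_i=\frac{\eta\rho^{1-i}}W,\qquad R_0=1,\quad R_i(x)=e^{\theta_i^\top x-1/2},\qquad F=\sum_{i=0}^Jw_iR_i .
$$
For $\nu\in\{\mu,\mu_p\}$, define the weights $\alpha_i(\nu)=w_i\nu(R_i)/\nu(F)$. Direct substitution gives
$$
F_{\mu,G}=\frac F{\mu(F)}\ \text{ if }\alpha=\alpha(\mu),\qquad\quad
\pi_j=\frac{F(X_j)}{\sum_lF(X_l)}\ \text{ if }\alpha=\alpha(\mu_p).\tag{4.2}
$$
Finally, put $y(\xi)=\max\{1+\xi/W,\,1/2\}$.

**Proposition 6.** *For all large $L$, all admissible pairs and both values of $\eta$, the following hold.*

1. *$\mu\in\mathcal M_L$.*
2. *There is a set of pairs $(\xi,X)$, called good, of probability at least $1-\omega$, on which*
$$
|F(X)-y(\xi)|\le\omega,\qquad|F(X)-1|\le1/\Lambda,\qquad\max_iR_i(X)\le\Lambda .
$$
*Moreover, $|\mu(F)-1|\le\omega$.*
3. *Let $\alpha=\alpha(\mu)$, or let $\alpha=\alpha(\mu_p)$ with all $p$ pairs $(\xi_j,X_j)$ good. If $\eta=1/\Lambda$, then $G$ is $(2/\Lambda)$-pure and $S(G)\le2/\Lambda$. If $\eta=1$, then $G$ is $(2/\Lambda)$-diffuse and $S(G)\ge1-2/\Lambda$.*

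The proof is in Appendix B. The function $y$ depends neither on $\eta$ nor on the admissible pairs. An algorithm that cannot detect the tilts therefore sees the same thing in both cases: Gaussian features, and category probabilities that are independent of them.

## A Proofs of the results in Section 2

Choose $r_0=C\sqrt{L+\log p}$ so that a centered $\sigma_x$-sub-Gaussian vector has norm above $r_0$ with probability at most $p^{-2}$. Write $\bar X$ for the mean of the features. Applying the tail bound to each $X_j$ and to $\sqrt p\,\bar X$ shows that
$$
\mathcal E_0=\{\max_j\|X_j\|\le r_0,\ \|\bar X\|\le r_0/\sqrt p\}
$$
has probability at least $1-2/p$. Choose $C_0\ge1$ so large that $|b_\ell(x)|\le B$ for $\|x\|\le r_0$, and $\|b_\ell\|_{L^4(\mu)}\le B$.

On $\mathcal E_0$, Jensen's inequality gives $p^{-1}\sum_je^{X_j^\top\theta}\ge e^{-\|\bar X\|}\ge c$ for $\theta\in\mathcal B$. Hence, for every $\beta\in\mathbb R^p$,
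$$
|\beta^\top A_\theta-q_\ell(\theta)|\le C\Big|\frac1p\sum_j\{\beta_j-q_\ell(\theta)\}e^{X_j^\top\theta}\Big|.\tag{A.1}
$$

**Lemma 7.** *Fix the features. Suppose $\|\beta_\ell\|_\infty\le B$ and $|\beta_\ell^\top A_{\theta_i}-q_\ell(\theta_i)|\le t$ for all $\ell$ and $i$. Then, for every $\alpha$,*
$$
\mathbb E_\pi|\widehat S-S(G)|\le3\sqrt L\,(t+B/\sqrt N).
$$

*Proof.* Each error $e_\ell=\beta_\ell^\top\widehat\pi-\int q_\ell\,dG$ has bias at most $t$ and variance at most $B^2/N$. The projection $\Pi_{\mathcal B}$ is a contraction, and $\|\cdot\|^2$ is $2$-Lipschitz on $\mathcal B$. Therefore $|\widehat S-S(G)|\le|e_0|+2\|(e_1,\dots,e_L)\|$. Take expectations. ∎

### A.1 Proof of Theorem 1

*Step 1: feasibility.* Fix $\theta\in\mathcal N$ and $\ell$, and define
$$
u(x)=\{b_\ell(x)-q_\ell(\theta)\}e^{x^\top\theta},\qquad
\widetilde u(x)=u(x)\,1\{\|x\|\le r_0,\ x^\top\theta\le\tfrac12\log p\}.
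$$
By (2.1), $\mu(u)=0$. By Cauchy–Schwarz, $\|u\|_{L^2(\mu)}\le CB$. For large $p$, the indicator vanishes with probability at most $p^{-2}+\exp\{-(\log p)^2/(8\sigma_x^2)\}\le1/p$. Hence $|\mu(\widetilde u)|\le CB/\sqrt p$. Also, $|\widetilde u|\le2B\sqrt p$.

Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$
|\mu_p(\widetilde u)|\le CB(1+\sqrt t+t)/\sqrt p .
$$
Take $t=CL\log p$ and a union bound over the at most $(L+1)(3p)^L$ pairs $(\ell,\theta)$. On $\mathcal E_0$, we have $\mu_p(u)=\mu_p(\widetilde u)$ whenever $\theta\in\mathcal N'$. By (A.1), the vectors $(b_\ell(X_j))_j$ satisfy (2.3) with probability at least $1-3/p$.

*Step 2: the atoms.* By Assumption 1, for large $p$,
$$
\mathbb P\big(\max_{i,j}X_j^\top\theta_i>\tfrac14\log p\big)\le p^2\exp\{-(\log p)^2/(32\sigma_x^2)\}\le1/p .
$$
Work outside this event and on $\mathcal E_0$. A net point $\theta$ within $1/p$ of $\theta_i$ satisfies $X_j^\top\theta\le\frac14\log p+r_0/p\le\frac12\log p$ for every $j$, so it belongs to $\mathcal N'$.

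The entries of $A_\theta$ and $A_{\theta_i}$ differ by factors of at most $e^{2r_0/p}$. Thus $\|A_\theta-A_{\theta_i}\|_1\le Cr_0/p$. Since $|q_\ell(\theta)-q_\ell(\theta_i)|\le2/p$, every solution of (2.3) satisfies the hypothesis of Lemma 7 with $t=CBL\log p/\sqrt p$. ∎

### A.2 Proof of Theorem 2

*Step 1: feasibility.* For $|\mathbf d|=i$, Hölder's inequality and sub-Gaussianity give $\|x^{\mathbf d}\|_{L^4(\mu)}\le(C\sqrt i)^i$. Since $\sum_{|\mathbf d|=i}1/\mathbf d!=L^i/i!$,
$$
\sum_{|\mathbf d|\le k}\|u_{\mathbf d}\|_{L^4(\mu)}\le\sum_{i\le k}\frac{L^i(C\sqrt i)^i}{i!}\le CL^k .
$$
A partial derivative of $u_{\mathbf d}$ is either zero or obtained by lowering one entry of $\mathbf d$. Hence $\sum_{|\mathbf d|\le k}\|q_\ell(\nabla)u_{\mathbf d}\|_{L^2(\mu)}\le CL^{k+1}$.

Take $\beta_{\ell j}=b_\ell(X_j)$. By (2.1), each average in (2.4) has mean zero, so the sum in (2.4) has expectation at most $CBL^{k+1}/\sqrt p$. Because $k\ge2$, we have $L^{k+2}\le p^{1/4}$. Markov's inequality, a union bound over $\ell$, and the event $\mathcal E_0$ give feasibility with probability at least $1-Cp^{-1/8}$.

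*Step 2: the atoms.* Let $E_k(t)=\sum_{i\le k}t^i/i!$. Then
$$
E_k(x^\top\theta)=\sum_{|\mathbf d|\le k}\theta^{\mathbf d}u_{\mathbf d}(x),\qquad
q_\ell(\nabla_x)E_k(x^\top\theta)=q_\ell(\theta)E_{k-\deg q_\ell}(x^\top\theta).
$$
Put $\mathcal R(t)=\sum_{i\ge k-1}|t|^i/i!$. Since $|\theta^{\mathbf d}|\le1$ on $\mathcal B$, every solution of (2.4) satisfies
$$
\Big|\frac1p\sum_j\{\beta_{\ell j}-q_\ell(\theta)\}e^{X_j^\top\theta}\Big|\le Bp^{-1/8}+\frac{2B}p\sum_j\mathcal R(X_j^\top\theta).
$$
For fixed $\theta\in\mathcal B$,
$$
\|\mathcal R(X^\top\theta)\|_{L^4}\le\sum_{i\ge k-1}\frac{(C\sqrt i)^i}{i!}\le(C/k)^{k/2}.
$$
Apply Markov's inequality to the fourth power of the centered average of $\mathcal R(X_j^\top\theta)$. The average exceeds twice this $L^4$ norm with probability at most $C/p^2$. A union bound over the $K\le p$ atoms, (A.1) and Lemma 7 complete the proof. ∎

## B Proof of Proposition 6

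Every conditional density in (4.1) lies between $\frac12\gamma_n$ and $\frac32\gamma_n$. In particular,
$$
\tfrac12\le\mu(R_i)\le\tfrac32,\qquad\mu(R_i^2)\le\tfrac32e.\tag{B.1}
$$

*Step 1: sub-Gaussianity.* By admissibility, $\mathbb E[Z_i\mid\text{past}]=0$. Since $e^t-1-t\ge0$,
$$
\mathbb E[e^{u^\top Z_i}\mid\text{past}]
=1+\mathbb E[e^{u^\top Z_i}-1-u^\top Z_i\mid\text{past}]
\le1+\tfrac32(e^{\|u\|^2/2}-1)\le e^{3\|u\|^2/4}.
$$
The last step is Bernoulli's inequality. Iterating over the blocks shows that $\mu$ is centered and sub-Gaussian with $\sigma_x^2=3/2$.

*Step 2: the density.* The joint density of $(a_0,X)$ is
$$
\gamma_L(x)\,\eta f_0(\eta a_0)\prod_{i=1}^J\{1+\psi(a_{i-1})h_i(z_i)\}.
$$
Thus $f=\gamma_Lg$ with $0<g\le(3/2)^J$.

For fixed $x$, the map $a_0\mapsto a_J$ is affine with slope $\rho^J$. We integrate over $t=a_J$ instead of $a_0$, because the recursion contracts when run backwards:
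$$
a_{i-1}(x,t)=\sum_{l=i}^J\rho^{i-l}r(v_l^\top z_l)+\rho^{i-1-J}t.\tag{B.2}
$$
This gives $g(x)=\eta\rho^{-J}\int e^{\Psi(x,t)}dt$, where
$$
\Psi=\log f_0(\eta a_0)+\sum_{i=1}^J\log\{1+\psi(a_{i-1})h_i(z_i)\}.
$$

By (B.2), $\|\nabla_xa_i\|\le C\Lambda\sqrt J$ and $\|\nabla_x^2a_i\|_*\le C\Lambda J$ for all $x$ and $t$. The first two derivatives of $\log f_0$ and of $\psi$ are bounded, and $1+\psi h_i\ge1/2$. By the chain rule, each of the $J+1$ terms of $\Psi$ has gradient of norm at most $C\Lambda\sqrt J$ and Hessian of nuclear norm at most $C\Lambda^2J$. For large $L$, therefore,
$$
\|\nabla_x\Psi\|\le J^2,\qquad\|\nabla_x^2\Psi\|_*\le J^4 .
$$

The bound $e^{\Psi(x,t)}\le e^{J^2\|x-x_0\|}e^{\Psi(x_0,t)}$ justifies differentiating twice under the integral. Hence $g\in C^2$, with $\|\nabla g\|\le J^2g$ and $\|\nabla^2g\|_*\le2J^4g$. It follows that $f$ and its first two derivatives decay faster than every exponential, and that
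$$
\frac{\|\nabla f\|}f\le\|x\|+J^2,\qquad\frac{|\Delta f|}f\le\|x\|^2+L+2J^2\|x\|+2J^4 .
$$
Since $J^4\le L^{14/15}\le L/2$, both bounds are at most $2L(1+\|x\|)^2$. This proves part 1.

*Step 3: the state stays bounded.* Put $U=\Lambda^5/4$ and
$$
\delta_i=\mathbb E_{\gamma_n}[h_i(Z)e^{v_i^\top Z-1/2}]\in[1/\Lambda,1],\qquad
\mathsf D_i=r(v_i^\top Z_i)-\delta_i\psi(a_{i-1}).
$$
Without the cutoff $\chi$, the $\mathsf D_i$ would be martingale differences. With it, for $\zeta\sim\mathcal N(0,1)$,
$$
|\mathbb E[\mathsf D_i\mid\text{past}]|\le\tfrac32\mathbb E[e^{\zeta-1/2}1\{\zeta>\log\Lambda\}]=\tfrac32\mathbb P(\zeta>\log\Lambda-1)\le1/J .
$$
Call $(\xi,X)$ good if
$$
|a_0|\le\frac U4,\qquad\max_{l\le J}\Big|\sum_{i\le l}\mathsf D_i\Big|\le\frac U{16},\qquad\max_iv_i^\top Z_i\le\log\Lambda .
$$
The first condition fails with probability at most $2e^{-U/(4\Lambda)}$. Since $|\mathsf D_i|\le C\Lambda$, the maximal Azuma inequality bounds the failure probability of the second by $2\exp\{-cU^2/(J\Lambda^2)\}\le2e^{-c'\Lambda}$. The third fails with probability at most $\frac32Je^{-(\log\Lambda)^2/2}$. The total is $o(\omega^2)$.

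We claim that $|a_i|\le U$ for all $i$ when the pair is good. Write the recursion as
$$
a_i=a_{i-1}+d_i-\rho\mathsf D_i,\qquad d_i=a_{i-1}/M-\rho\delta_i\psi(a_{i-1}).
$$
If $|a_{i-1}|\le U$, then $|d_i|\le1$. If $U/4\le a_{i-1}\le U$, then $\psi(a_{i-1})\ge1/4$, so $d_i\le U/M-1/(4\Lambda)=0$.

Suppose the first exit from $[-U,U]$ occurs at time $i$, with $a_i>U$. Let $l<i$ be the last time at which $a_l\le U/4$. Then $d_{l+1}\le1$ and $d_{l+2},\dots,d_i\le0$. Consequently
$$
a_i\le U/4+1+\rho\,U/8<U,
$$
a contradiction. An exit below $-U$ is excluded in the same way.

*Step 4: the value of $F$.* For a good pair, $r(v_i^\top Z_i)=R_i(X)-1$ and $R_i(X)\le\Lambda$. Equation (B.2) with $i=1$ gives
$$
F(X)=1+\frac\eta W\sum_{i=1}^J\rho^{1-i}r(v_i^\top Z_i)=1+\frac\xi W-\frac{\eta\rho^{-J}a_J}W .
$$
Here $\rho^{-J}\le2^{-\Lambda}$, $|a_J|\le U\le W$ and $|\xi|/W\le1/(16\Lambda)$. This proves the pointwise bounds in part 2. Since $\mathbb E\xi=0$, Cauchy–Schwarz and (B.1) give
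$$
|\mu(F)-1|=|\mathbb E[F(X)-1-\xi/W]|\le2^{-\Lambda}+C\,\mathbb P(\text{not good})^{1/2}\le\omega .
$$

*Step 5: the weights.* For either choice of $\nu$ in part 3, we have $|\nu(F)-1|\le1/\Lambda$ and $\nu(R_i)\le\Lambda$.

If $\eta=1/\Lambda$, then $\alpha_0\ge(1-1/\Lambda)/(1+1/\Lambda)\ge1-2/\Lambda$, and $S(G)\le1-\alpha_0\le2/\Lambda$.

If $\eta=1$, then $\alpha_0=0$ and $\alpha_i\le2\Lambda/M\le2/\Lambda$. Orthonormality gives $S(G)=1-\sum_i\alpha_i^2\ge1-2/\Lambda$. ∎

## C Proofs of the results in Section 3

Let $k_0=\lfloor\log\Lambda/\log\log\Lambda\rfloor$. Then
$$
k_0^{k_0}\le\Lambda,\qquad2^{k_0}=\Lambda^{o(1)},\qquad k_0\sim\frac\kappa{10}\cdot\frac{\log L}{\log\log L}.\tag{C.1}
$$
Let $\mathsf P_{\eta,i}$ be the law of $(\xi,X)$ when blocks $1,\dots,i$ follow (4.1) and all other coordinates are independent standard Gaussians. Thus $\mathsf P_{\eta,J}$ is the law constructed in Section 4. The law $\mathsf P_0:=\mathsf P_{\eta,0}$ depends neither on $\eta$ nor on the admissible pairs. Moreover,
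$$
\frac{d\mathsf P_{\eta,i}}{d\mathsf P_{\eta,i-1}}=1+\psi(a_{i-1})h_i(z_i).\tag{C.2}
$$

### C.1 Proof of Theorem 3

*Step 1: admissible pairs.* Let $k=k_0$, and define
$$
H_k(t)=(-1)^ke^{t^2}\frac{d^k}{dt^k}e^{-t^2},\qquad
\mathsf h_k(t)=\frac{H_k(t)e^{-t^2/2}}{\sqrt{2^kk!}},\qquad h_v(z)=\mathsf h_k(v^\top z).
$$
Indritz (1961) proved that $|\mathsf h_j(t)|\le1$ for all $j\ge0$ and all real $t$. The recurrence $\mathsf h_j'=\sqrt{j/2}\,\mathsf h_{j-1}-\sqrt{(j+1)/2}\,\mathsf h_{j+1}$ then gives $|\mathsf h_k'|,|\mathsf h_k''|\le Ck\le\Lambda$.

Let $\zeta\sim\mathcal N(0,1)$. For a polynomial or exponential $u$, integrating by parts $k$ times gives
$$
\mathbb E[\mathsf h_k(\zeta)u(\zeta)]=(2^{k+1}k!)^{-1/2}\,\mathbb E\,u^{(k)}(\zeta/\sqrt2).
$$
Thus $\mathsf h_k$ is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $k$. Also, by (C.1),
$$
\mathbb E[\mathsf h_k(\zeta)e^{\zeta-1/2}]=e^{-1/4}(2^{k+1}k!)^{-1/2}\ge1/\Lambda .
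$$
Hence $(h_v,v)$ is admissible for every unit vector $v$.

*Step 2: one block.* This step is a version of the correlation argument of Diakonikolas, Kane and Stewart (2017). Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\gamma_n)$. We show that, for any fixed $\varphi$ with $|\varphi|\le1$ and a uniformly random unit vector $v$,
$$
\mathbb P\big(|\langle\varphi,h_v\rangle|>2\Lambda^{-k/2}\big)\le2\Lambda^{k/2}e^{-n/(4\Lambda^2)}.\tag{C.3}
$$
Let $c_j$ be the coefficients of $\mathsf h_k$ in the orthonormal Hermite basis of $L^2(\gamma_1)$. Then $\sum_jc_j^2\le1$, and so
$$
|\langle h_v,h_{v'}\rangle|=\Big|\sum_{j\ge k}c_j^2(v^\top v')^j\Big|\le|v^\top v'|^k .
$$
For independent uniform $v$ and $v'$, the spherical cap bound gives $\mathbb P(|v^\top v'|>t)\le2e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2).

Suppose the set $\mathcal V=\{v:\langle\varphi,h_v\rangle>2\Lambda^{-k/2}\}$ has probability $s>0$. By Cauchy–Schwarz and the cap bound at $t=1/\Lambda$,
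$$
4\Lambda^{-k}\le\big\|\mathbb E[h_v\mid v\in\mathcal V]\big\|_{L^2(\gamma_n)}^2\le\Lambda^{-k}+2s^{-2}e^{-n/(2\Lambda^2)} .
$$
Hence $s\le\Lambda^{k/2}e^{-n/(4\Lambda^2)}$. Applying the same argument to $-\varphi$ proves (C.3).

*Step 3: one query.* Draw $v_1,\dots,v_J$ independently and uniformly. Use the pairs $(h_{v_i},v_i)$ and the weights $\alpha(\mu)$. For a query $\phi$, put
$$
\phi^*(\xi,x)=\mathbb E\,\phi\big(x,\mathrm{Poisson}(\lambda y(\xi))\big).
$$
The total variation distance between two Poisson laws is at most the difference of their means. By (4.2) and part 2 of Proposition 6,
$$
|\mathbb E\phi(X,N_X)-\mathsf P_{\eta,J}(\phi^*)|\le C(1+\lambda)\omega .
$$
By (C.2),
$$
\mathsf P_{\eta,i}(\phi^*)-\mathsf P_{\eta,i-1}(\phi^*)=\langle\varphi_i,h_{v_i}\rangle,\qquad
\varphi_i(z)=\mathbb E_{\mathsf P_{\eta,i-1}}[\phi^*\psi(a_{i-1})\mid Z_i=z].
$$
The function $\varphi_i$ is bounded by one and depends only on $\phi$, $\eta$ and $v_1,\dots,v_{i-1}$. So (C.3) applies conditionally on these vectors. Except with probability $4J\Lambda^{k/2}e^{-n/(4\Lambda^2)}$, both values of $\eta$ satisfy
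$$
|\mathbb E\phi(X,N_X)-\mathsf P_0(\phi^*)|\le2J\Lambda^{-k/2}+C(1+\lambda)\omega\le\tau .\tag{C.4}
$$
The last inequality follows from (C.1) when $c$ is small enough.

*Step 4: the algorithm.* Let the oracle return $\mathsf P_0(\phi^*)$ whenever this is within tolerance, and the exact expectation otherwise. Consider a reference run in which every answer is $\mathsf P_0(\phi^*)$. Its queries and its output are independent of $\eta$ and of the $v_i$.

Since $n/\Lambda^2\ge\frac12L^{1-0.9\kappa}$, a union bound shows that (C.4) holds for all of the at most $\exp(L^{1-\kappa})$ reference queries with probability $1-o(1)$. On this event, the actual runs for both values of $\eta$ coincide with the reference run.

Take $c\le\kappa/11$, so that $2/\Lambda\le L^{-c}$. By part 3 of Proposition 6, a common screening decision is wrong for one value of $\eta$, and a common estimate has error at least $1/3$ for one value of $\eta$. The two failure probabilities therefore sum to at least $1-o(1)$ on average over the $v_i$, and hence for some choice of them. This proves claims 1 and 2.

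For claim 3, take $\eta=1$, and let $\widehat P$ be the projection onto the subspace returned by the reference run. Since $\sum_i\mathbb E\theta_i\theta_i^\top\preceq I_L/n$,
$$
\mathbb E\sum_{i=1}^J\|\widehat P\theta_i\|^2\le L^{1-\kappa}/n\le2L^{-0.3\kappa}.
$$
Markov's inequality and averaging over the $v_i$ complete the proof. ∎

### C.2 Proof of Theorem 4

Take $n$ as in Section 4 and $c\le\kappa/11$. Then $2\le k\le k_0$ and $2/\Lambda\le L^{-c}$.

*Step 1: admissible pairs.* For a set $I\subset\{1,\dots,n\}$ of size $k$, put
$$
h_I(z)=\tfrac12\prod_{l\in I}\sin z_l,\qquad v_I=1_I/\sqrt k .
$$
Then $\|\nabla h_I\|\le\sqrt k$ and $\|\nabla^2h_I\|_*\le k^2$. Since $k\ge2$, the function $h_I$ is orthogonal in $L^2(\gamma_n)$ to all affine functions. By a Gaussian shift and (C.1),
$$
\mathbb E[h_I(Z)e^{v_I^\top Z-1/2}]=\mathbb Eh_I(Z+v_I)=\tfrac12\big(e^{-1/2}\sin k^{-1/2}\big)^k\ge\tfrac12(2\sqrt k)^{-k}\ge1/\Lambda .
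$$
So $(h_I,v_I)$ is admissible.

*Step 2: generating a block from parity samples.* Given a sample $(V,s)$, draw the coordinates of $Z$ independently, the $l$-th from the density $\gamma_1(t)(1+V_l\sin t)$. This can be done by rejection sampling.

In the planted case, averaging over $V$ shows that $(Z,s)$ has density $\frac12\gamma_n(z)\{1+s\,h_I(z)\}$. In the null case, its density is $\frac12\gamma_n(z)$.

Given a state $a$, draw a sign $s^*$ with mean $\psi(a)$, and return the $Z$ of the first fresh sample with $s=s^*$. This uses two samples on average. The output has density $\gamma_n\{1+\psi(a)h_I\}$ in the planted case and $\gamma_n$ in the null case. The procedure does not use $I$.

*Step 3: the hybrid experiments.* For each $\eta$ and $0\le i\le J$, consider the following experiment.

- Draw independent uniform sets $I_1,\dots,I_J$ of size $k$, and use the corresponding admissible pairs.
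- Draw $(\xi_j,X_j)_{j\le p}$ i.i.d. from $\mathsf P_{\eta,i}$.
- Draw $N$ categories independently, with probabilities proportional to $y(\xi_j)$.
- Run the screening rule on these features and categories.

Let $t_{\eta,i}$ be the probability that the rule accepts. The value $t_{\eta,0}$ does not depend on $\eta$. We claim that, in each case of the theorem,
$$
\max_\eta|t_{\eta,J}-t_{\eta,0}|\ge1/3 .\tag{C.5}
$$

*Case (a).* Condition on $I_1,\dots,I_J$. Use the weights $\alpha(\mu_p)$ when they satisfy the conclusion of part 3 of Proposition 6, and the weights $\alpha(\mu)$ otherwise. Uniform validity applies to this choice.

Suppose all $p$ pairs are good. By (4.2) and part 2 of Proposition 6, $\pi$ is within $4\omega$ in $\ell_1$ of the normalized vector $(y(\xi_j))_j$. The experiment with $i=J$ is therefore within total variation $(p+2N)\omega=o(1)$ of softmax mixture data. Hence $t_{1/\Lambda,J}\ge0.9-o(1)$ and $t_{1,J}\le0.1+o(1)$, which gives (C.5).

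*Case (b).* We compare $\alpha(\mu_p)$ with the fixed weights $\alpha(\mu)$. Put $\varrho_i=\mu_p(R_i)/\mu(R_i)$ and $\bar\varrho=\sum_i\alpha_i(\mu)\varrho_i=\mu_p(F)/\mu(F)$. Then $\alpha_i(\mu_p)=\alpha_i(\mu)\varrho_i/\bar\varrho$. When all pairs are good, $\bar\varrho\ge1/2$, and so
$$
\chi^2\big(\alpha(\mu_p),\alpha(\mu)\big)=\bar\varrho^{-2}\sum_i\alpha_i(\mu)(\varrho_i-\bar\varrho)^2\le4\sum_i\alpha_i(\mu)(\varrho_i-1)^2 .
$$
By (B.1), the right side has expectation at most $C/p$.

Given the features, data processing bounds the Kullback–Leibler divergence between the two laws of the $N$ observations by $N$ times this $\chi^2$ divergence. By the inequalities of Pinsker and Jensen, passing to the fixed weights adds at most $C\sqrt{N/p}$ to the total variation bound of case (a). For small $c$, (C.5) follows.

*Case (c).* As in case (b), $t_{1,J}\le0.15$ for small $c$ and large $L$. In the experiment with $i=0$, the features are standard Gaussian and independent of the sampled category indices. The law of these indices is invariant under relabeling of the categories.

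Since $y\ge1/2$ and $\mathbb Ey(\xi)^2\le C$, some index repeats with probability at most $CN^2/p$. Given that none repeats, the indices are uniform among tuples of distinct indices. The same holds for the exactly pure mixture $G=\delta_0$ with $\mu=\gamma_L\in\mathcal M_L$. Hence $t_{1,0}\ge0.9-CN^2/p$, which gives (C.5) for small $c$.

*Step 4: the algorithm for $\mathrm{SP}(n,k)$.* For $1\le i\le J$, modify the experiment with indices $(\eta,i)$ as follows. Draw one uniform permutation of the $n$ coordinates, and apply it to all parity samples used in this run. Generate block $i$ of every feature from these samples by Step 2. Generate the earlier blocks by rejection sampling from the sets $I_1,\dots,I_{i-1}$, which the algorithm draws itself.

The state $a_{i-1}$ is computable from these sets. The later blocks are standard Gaussian, and the category probabilities involve only the $\xi_j$. So the modified experiment never uses the hidden set.

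Let $\widetilde t_{\eta,i}$ be its acceptance probability. In the planted case, the permuted hidden set is uniform, so $\widetilde t_{\eta,i}=t_{\eta,i}$. In the null case, $\widetilde t_{\eta,i}=t_{\eta,i-1}$. Consequently
$$
\Gamma_\eta:=\sum_{i=1}^J(\widetilde t_{\eta,i}-t_{\eta,i-1})=
\begin{cases}t_{\eta,J}-t_{\eta,0}&\text{in the planted case},\\0&\text{in the null case}.\end{cases}
$$

Estimate each of the $4J$ probabilities by $CJ$ independent runs. The resulting estimates $\widehat\Gamma_\eta$ are unbiased, with variance at most $1/(2C)$. Report a planted parity when $\max_\eta|\widehat\Gamma_\eta|>1/6$. By (C.5) and Chebyshev's inequality, the error probability is at most $1/3$ for large $C$. There are $O(J^2)$ runs, each of expected cost $T+(p+N)L^{O(1)}$. ∎
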